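\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the eigenvectors computed by the block Eberlein method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the convergence theorem for the block Eberlein method does not extend to the computed eigenvectors. We consider the method in exact arithmetic, with rotations closest to the identity and one serial inner sweep per step. For a large odd number of blocks of size two and any cyclic pivot strategy, we construct almost diagonal, diagonalizable matrices with a single double eigenvalue. On these matrices the iterates converge to a diagonal matrix, but the computed eigenvectors of all simple eigenvalues converge in direction to one eigenvector of the double eigenvalue. The element-wise method finds correct eigenvectors of the same matrices.
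\end{abstract}

\maketitle

\section{Introduction}

The Eberlein method~\cite{Eb62} computes the eigenvalues of a matrix $A\in\C^{n\times n}$ by the iteration
\begin{equation}\label{process}
A^{(k+1)}=(R_kS_k)^{-1}A^{(k)}R_kS_k, \quad A^{(0)}=A, \quad k\geq0.
\end{equation}
The unitary matrix $R_k$ diagonalizes a pivot submatrix of the Hermitian part $B^{(k)}$ of $A^{(k)}$, and $S_k$ lowers the Frobenius norm. Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BePe25} developed a block version of~\eqref{process}. Their algorithm also returns the product
$$T^{(k)}=R_0S_0\cdots R_{k-1}S_{k-1}=\big[t_1^{(k)}\ \cdots\ t_n^{(k)}\big],$$
whose columns are taken as the eigenvectors of $A$.

Global convergence theorems are given in~\cite{Ve76,Ha82,PuHa98,BePe24} for the element-wise method and in~\cite{BePe25} for the block method. Ruhe~\cite{Ru68} proved quadratic convergence of a related element-wise method. The theorem in~\cite{BePe25} describes only the iterates $A^{(k)}$, and the eigenvectors are tested there numerically, through their residuals. These are the columns of
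$$AT^{(k)}-T^{(k)}\diag\big(A^{(k)}\big)=T^{(k)}\big(A^{(k)}-\diag(A^{(k)})\big).$$
When $T^{(k)}$ is unitary, a small off-norm gives small residuals, and for the classical block Jacobi method on symmetric matrices the convergence of the eigenvectors is proved in~\cite{YOV19}. In the Eberlein method $T^{(k)}$ is not unitary, so the question is whether it can grow faster than the off-norm decays.

In this paper, we show that it can, even for a diagonalizable matrix whose eigenvectors are almost orthonormal. We fix two choices left open in~\cite{BePe25}: the matrix $R_k$ is the one closest to the identity, and the inner sweep that forms $S_k$ is serial. We take a large odd number of blocks of size two and an arbitrary cyclic pivot strategy. Theorem~\ref{tm:main} then gives matrices
$$A=V\diag(\lambda_1,\ldots,\lambda_{n-2},0,0)V^{-1},$$
with $\re\lambda_i$ positive and distinct and $V$ arbitrarily close to $I$, for which $A^{(k)}$ converges to the diagonal matrix of the eigenvalues. Nevertheless, the columns $t_1^{(k)},\ldots,t_{n-2}^{(k)}$ all converge in direction to the same null vector of $A$. If there are enough blocks, their residuals exceed any prescribed negative power of the off-norm. We are not aware of an earlier example of this kind.

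Both the blocks and the double eigenvalue are needed. Near a diagonal matrix whose distinct eigenvalues have distinct real parts, the block method finds correct eigenvectors if the spectrum is simple, and the element-wise method does so if one eigenvalue is double (Proposition~\ref{prop:positive}). The difference is that the block method returns to a position inside a diagonal block many times in each cycle.

The transformations at that position move a point of the hyperbolic plane. The idea of describing a norm-reducing transformation $T$ by $TT^*$ goes back at least to Paardekooper~\cite{Pa69}. We make the point travel along arcs made of many short steps, which hardly reduce the norm. A similar device is used for products of projections, see~\cite{KoMu14}. The arcs produce a drift of order $\vartheta$ per cycle, while the off-norm decreases only by a fraction of order $\vartheta^2$. The main work is to find a matrix for which the algorithm itself chooses these steps.

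Section~\ref{sec:prelim} specifies the method and expands one step near a diagonal matrix. In Section~\ref{sec:model} we construct an orbit of the resulting first-order model. Section~\ref{sec:convergence} contains the results for the actual method, and Section~\ref{sec:conclusion} states their limits.

\section{Preliminaries}\label{sec:prelim}

All computations are in exact arithmetic. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\imath$ for the imaginary unit, and $\off(A)=\|A-\diag(A)\|_F$. A partition $\pi=(n_1,\ldots,n_m)$ splits the indices into $m$ blocks. Each step selects two blocks, which determine the \emph{pivot submatrix}. A \emph{cyclic} strategy repeats a fixed ordering of all $M=m(m-1)/2$ pairs of blocks. The element-wise method has $\pi=(1,\ldots,1)$.

\subsection{The transformations}

For the current matrix $A$ and $r<s$, set
$$c=(AA^*-A^*A)_{rs}, \qquad g=\sum_{i\neq r,s}\big(|a_{ri}|^2+|a_{ir}|^2+|a_{si}|^2+|a_{is}|^2\big).$$
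The \emph{shear} at the position $(r,s)$ is the identity if $c=0$. Otherwise, with $\omega=c/|c|$, it acts on the coordinates $r,s$ as
\begin{equation}\label{shear}
\frac{1}{\sqrt{1-|\zeta|^2}}\begin{bmatrix}1&\zeta\\ \bar\zeta&1\end{bmatrix}, \qquad
\zeta=\frac{c}{g+2|a_{rr}-a_{ss}|^2+2|\bar\omega a_{rs}-\omega a_{sr}|^2}.
\end{equation}
This is Eberlein's transformation. It is obtained from~\cite[(2.1), (2.7), (2.8)]{BePe24} by putting $\omega=-\imath e^{\imath\beta}$ and $\zeta=\omega\tanh\psi$. It does not increase the Frobenius norm~\cite{Eb62}. Also, $|\zeta|\leq1/2$, because $|c|\leq g/2+|a_{rr}-a_{ss}|\,|\bar\omega a_{rs}-\omega a_{sr}|$.

Throughout the paper, the method is specified as follows.
\begin{itemize}
\item[(C1)] Among the unitary matrices that act on the pivot indices and diagonalize the pivot submatrix of $B^{(k)}$, $R_k$ is one closest to $I$ in the Frobenius norm.
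\item[(C2)] $S_k$ is the product of successive shears, one at each position of the strictly upper triangle of the pivot submatrix, taken in a fixed row-wise or column-wise order.
\end{itemize}
For the element-wise method, (C1) is the usual choice of a rotation angle in $[-\pi/4,\pi/4]$. One shear per position is also used in the implementation of~\cite{BePe25}. About their order we use only that the bottom right position comes last. The convergence theorem in~\cite{BePe25} requires $R_k$ to be UBC~\cite{Dr09}, that is, the singular values of its diagonal blocks must be uniformly bounded away from zero. In our examples they are close to one.

\subsection{Coordinates near a diagonal matrix}

Fix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ such that
\begin{equation}\label{separation}
\lambda_r\neq\lambda_s \quad\Longrightarrow\quad \re\lambda_r\neq\re\lambda_s.
\end{equation}
Constants in $O(\cdot)$ may depend on $\Lambda$. Let $\calZ$ be the space of matrices $Z$ with $z_{rs}=0$ whenever $\lambda_r=\lambda_s$. Every matrix that is similar to $\Lambda$ and close to it has the form
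\begin{equation}\label{chart}
\begin{aligned}
A(Z)&=(I+Z)\Lambda(I+Z)^{-1}\\
&=\Lambda+(Z\Lambda-\Lambda Z)+(\Lambda Z^2-Z\Lambda Z)+O(\delta^3), \qquad \delta=\|Z\|,
\end{aligned}
\end{equation}
for a unique small $Z\in\calZ$. This follows from the continuity of the spectral projectors.

Given a transformation $X$, let $\Delta$ be the part of $X^{-1}(I+Z)$ at the positions with $\lambda_r=\lambda_s$. If $\Delta$ is nonsingular, then $X^{-1}A(Z)X=A(Z')$, where $I+Z'=X^{-1}(I+Z)\Delta^{-1}$. Hence, as long as $A^{(k)}=A(Z^{(k)})$ is obtained in this way,
\begin{equation}\label{factorT}
T^{(k)}=\big(I+Z^{(0)}\big)D^{(k)}\big(I+Z^{(k)}\big)^{-1}.
\end{equation}
Here $D^{(k)}$ commutes with $\Lambda$, $D^{(0)}=I$, and each transformation replaces $D$ by $D'=D\Delta^{-1}$. We meet two types of transformations.
\begin{itemize}
\item[(a)] If $X=I+E+O(\delta^2)$, with $E\in\calZ$ and $E=O(\delta)$, then $Z'=Z-E+O(\delta^2)$ and $D'=D(I+O(\delta^2))$.
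\item[(b)] If $X$ commutes with $\Lambda$, then $Z'=X^{-1}ZX$ and $D'=DX$.
\end{itemize}
A position $(r,s)$ is \emph{separated} if $\lambda_r\neq\lambda_s$. For such a position we write
$$\lambda_s-\lambda_r=\alpha(1-\imath\kappa), \quad \alpha,\kappa\in\R, \qquad h_{rs}=\tfrac12(z_{rs}+\bar z_{sr}).$$

\begin{Lemma}\label{lm:first}
Let the current matrix be $A(Z)$, with $\delta=\|Z\|$ small.
\begin{itemize}
\item[(i)] There is a unitary $X$ of type \textup{(a)}, acting on the pivot indices, that annihilates the Hermitian part at all separated positions of the pivot submatrix. Up to $O(\delta^2)$, it changes $Z$ only at these positions, by
\begin{equation}\label{linrot}
(z_{rs},\bar z_{sr})\mapsto\big((1+\imath\kappa)h_{rs},\,(1-\imath\kappa)h_{rs}\big).
\end{equation}
If all off-diagonal positions of the pivot submatrix are separated, one can take $X=R_k$.
\item[(ii)] The shear at a separated position is of type \textup{(a)}. Up to $O(\delta^2)$, its only effect on $Z$ is
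\begin{equation}\label{linshear}
(z_{rs},\bar z_{sr})\mapsto(z_{rs}-h_{rs},\,\bar z_{sr}-h_{rs}).
\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
By~\eqref{chart}, $a_{rs}=(\lambda_s-\lambda_r)z_{rs}+O(\delta^2)$ for $r\neq s$. By~\eqref{separation}, first-order perturbation theory applies to the pivot submatrix of the Hermitian part. It gives $X=I+E+O(\delta^2)$, with $E$ skew-Hermitian and
$$e_{rs}=\tfrac12\big((1-\imath\kappa)z_{rs}-(1+\imath\kappa)\bar z_{sr}\big)=b_{rs}/\alpha+O(\delta^2).$$
This yields~\eqref{linrot}. If all positions are separated, we can normalize the diagonal of $X$ to be positive, and then $X$ satisfies (C1).

In~\eqref{shear} we have $c=2|\lambda_s-\lambda_r|^2h_{rs}+O(\delta^2)$, and the denominator is $2|\lambda_s-\lambda_r|^2+O(\delta^2)$. Thus $\zeta=h_{rs}+O(\delta^2)$, which gives~\eqref{linshear}.
\end{proof}

\section{A self-similar orbit of the first-order model}\label{sec:model}

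In this section $n=2m$, $\pi=(2,\ldots,2)$, and $\Lambda=\diag(\lambda_1,\ldots,\lambda_{n-2},0,0)$, where the real parts of $\lambda_1,\ldots,\lambda_{n-2}$ are positive and distinct. A step is \emph{special} if it involves the last block. Each cycle contains $p=m-1$ special steps.

\subsection{The model}

For $Z\in\calZ$ and $i\leq n-2$, set
$$x_i=\begin{bmatrix}z_{n-1,i}\\ z_{ni}\end{bmatrix}, \qquad y_i=-\begin{bmatrix}\bar z_{i,n-1}\\ \bar z_{in}\end{bmatrix}.$$
The transformation $I\oplus W$, $W\in\C^{2\times2}$, is of type (b). It maps $x_i$ to $W^{-1}x_i$ and $y_i$ to $W^*y_i$. A \emph{model step} is the following map on $\calZ$, where stages 2 and 4 are performed only in special steps.
\begin{itemize}
\item[1.] Apply~\eqref{linrot} at all separated positions of the pivot submatrix.
\item[2.] Apply $I\oplus U$, where $U$ is the unitary matrix closest to $I$ that diagonalizes the Hermitian part of $\sum_i\lambda_ix_iy_i^*$.
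\item[3.] Apply~\eqref{linshear} at all separated positions of the pivot submatrix.
\item[4.] Apply $I\oplus S$, where $S$ is the matrix in~\eqref{shear} with
\begin{equation}\label{modelzeta}
\zeta=\frac{\sum_i|\lambda_i|^2(x_ix_i^*-y_iy_i^*)_{12}}{\sum_i|\lambda_i|^2(\|x_i\|^2+\|y_i\|^2)}.
\end{equation}
\end{itemize}
For the other steps we put $U=S=I$. A special step is \emph{regular} at $Z$ if the Hermitian matrix in stage~2 has distinct diagonal entries and the denominator in~\eqref{modelzeta} is nonzero. The other steps are always regular.

\begin{Lemma}\label{lm:model}
Let the model step $Z\mapsto Z'$ be regular at $Z_0$. Then it is smooth near $Z_0$. Uniformly for $Z$ near $Z_0$ and small $\varepsilon>0$, the step of the block Eberlein method maps $A(\varepsilon Z)$ to $A(\varepsilon Z'+O(\varepsilon^2))$ and multiplies $D$ from the right by $(I\oplus US)+O(\varepsilon)$.

Moreover, the pivot submatrix of the Hermitian part has simple eigenvalues, $R_k=(I\oplus U)+O(\varepsilon)$, and $R_k$, $S_k$ are continuous functions of the current matrix at $A(\varepsilon Z)$.
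\end{Lemma}

\begin{proof}
Smoothness follows from the formulas. For a step that is not special, the expansions follow from Lemma~\ref{lm:first}.

Consider a special step. By~\eqref{chart}, the trailing $2\times2$ block of $A(\varepsilon Z)$ is $\varepsilon^2\sum_i\lambda_ix_iy_i^*+O(\varepsilon^3)$. After the transformation $X$ from Lemma~\ref{lm:first}(i), only the Hermitian part of this block remains to be diagonalized. By regularity its eigenvalues are distinct, and it is diagonalized by $U+O(\varepsilon)$, where $U$ is a rotation by an angle smaller than $\pi/4$ in modulus. All diagonalizing matrices agree up to the order and phases of their columns. So (C1) selects exactly one, namely $X(I\oplus(U+O(\varepsilon)))$ times a diagonal matrix $I+O(\varepsilon^2)$.

By (C2), the first five shears are at separated positions and the sixth is at $(n-1,n)$. Up to $O(\varepsilon^2)$, the $i$th column of the current matrix ends with $\varepsilon\lambda_ix_i$ and the $i$th row ends with $\varepsilon\lambda_iy_i^*$. Hence, for the sixth shear, the numerator and the denominator in~\eqref{shear} are $\varepsilon^2$ times those in~\eqref{modelzeta}, up to $O(\varepsilon^3)$.

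In both kinds of steps $R_k$ is continuous, since it is uniquely determined and the eigenvalues are simple. Each shear is continuous, also at $c=0$, since $g+2|a_{rr}-a_{ss}|^2>0$.
\end{proof}

\subsection{A path in the hyperbolic plane}

On the three-dimensional space of real symmetric $2\times2$ matrices we use the bilinear form determined by $[P,P]=\det P$. The set $\calH$ of positive definite matrices with determinant one is the hyperboloid model of the hyperbolic plane, with
$$[P,P']=\tfrac12\tr(P^{-1}P')=\cosh\dist(P,P'), \quad P,P'\in\calH.$$
Its geodesics are the intersections with two-dimensional subspaces. Its isometries are the maps $P\mapsto GPG^T$ with $G$ real and $\det G=\pm1$. Those with $\det G=-1$ reverse the orientation.

Let $p=2L$. We look for a real matrix $G$ with $\det G=-1$, a number $\sigma$, points $P_j\in\calH$, and real numbers $w_j,\xi_j,\eta_j$, $j\in\mathbb{Z}$, such that
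\begin{equation}\label{periodic}
P_{j+L}=GP_jG^T, \quad w_{j+L}=\sigma w_j, \quad (\xi_{j+p},\eta_{j+p})=-\sigma^2(\xi_j,\eta_j).
\end{equation}
The matrix $\Gamma=G^2$ has eigenvalues $\mu\geq1$ and $1/\mu$, and the translation length of $G$ is $\log\mu$. Using $\Gamma+\Gamma^{-1}=(\tr\Gamma)I$, we define
\begin{equation}\label{defN}
N_j=\frac{P_j\Gamma^T-\Gamma^{-1}P_j}{2}=\frac{P_{j+p}-P_{j-p}}{2\tr\Gamma}, \qquad d_j^2=-\det N_j.
\end{equation}
Since $[P_j,N_j]=0$, we can take $d_j>0$ whenever $N_j\neq0$. This is always the case if $\mu>1$. Finally, set
\begin{align*}
Q_j&=\sum_{i=j-p+1}^{j}w_iP_i,\\
K_j&=\sum_{i=j-p+1}^{j-1}(\xi_iN_i+\eta_iP_i)-\Big(1+\frac{d_j^2}{\sigma^2}\Big)\xi_jN_j.
\end{align*}
In the next subsection $Q_j$ will determine the shear, and $K_j$ the rotation, of the $j$th special step.

\begin{Proposition}\label{prop:path}
Let $q>0$. For every sufficiently large $L$ there are data~\eqref{periodic} with $0<\sigma<1$, $w_j>0$, and $\eta_j\neq0$, such that for all $j$:
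\begin{itemize}
\item[(i)] $\mu\sigma^{q+1}>1$;
\item[(ii)] $P_j\neq P_{j+1}$, and the segments $P_{j-1}P_j$ and $P_jP_{j+1}$ are not perpendicular;
\item[(iii)] $[Q_j,P_{j+1}]=\big(2-[P_j,P_{j+1}]\big)[Q_j,P_j]$;
\item[(iv)] $K_j\in\spn(P_j,P_{j+1})$ and $K_j\notin\R P_j$.
\end{itemize}
\end{Proposition}

\begin{proof}
\emph{Step 1: a family with two nonzero weights per period.}
The parameters $(\rho,\varphi_0,\ldots,\varphi_{L-1})$ range over the connected set $\mathcal{D}=(0,\infty)\times(0,\pi/2)^L$. Fix a point $P_c\in\calH$, the center, and take $P_0$ on a fixed ray from $P_c$, at the distance $\rho_0=\rho$.

Suppose that $P_j$ is at the distance $\rho_j$ from $P_c$. To reach $P_{j+1}$, move from $P_j$ counterclockwise around $P_c$, along the geodesic that makes the angle $\pi/2-\varphi_j$ with the direction to $P_c$. The length $\tau_j$ of the move is given by
$$\tanh(\tau_j/2)=\tfrac12\tanh\rho_j\sin\varphi_j.$$
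Set $f(P,P')=[P_c,P']-(2-[P,P'])[P_c,P]$. For the point $P'$ at the distance $\tau$ along this geodesic, the law of cosines gives
\begin{equation}\label{simplezero}
f(P_j,P')=\sinh\tau\,\big(2\cosh\rho_j\tanh(\tau/2)-\sinh\rho_j\sin\varphi_j\big).
\end{equation}
Thus $f(P_j,P_{j+1})=0$, that is,
\begin{equation}\label{radii}
\cosh\rho_{j+1}=(2-\cosh\tau_j)\cosh\rho_j.
\end{equation}
The geodesic misses $P_c$, so $0<\rho_{j+1}<\rho_j$. In particular, $\ell=\dist(P_0,P_L)>0$.

Let $P_{-L}$ be the point at the distance $\ell$ from $P_0$ on the ray from $P_0$ through $P_c$. Then
\begin{equation}\label{center}
P_{-L}+\sigma P_0=\frac{\sinh\ell}{\sinh\rho}\,P_c, \qquad\text{where}\quad \sigma\coloneqq\frac{\sinh(\ell-\rho)}{\sinh\rho}.
\end{equation}
Let $G$ represent the unique orientation-reversing isometry with $P_{-L}\mapsto P_0\mapsto P_L$, and extend the points by~\eqref{periodic}. All $P_j$, $N_j$, $d_j^2$, $\Gamma$, and $\sigma$ are real analytic on $\mathcal{D}$.

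If $\sigma\neq0$, take $w_{iL}=\sigma^i$ and let the other weights be zero. By~\eqref{center}, $Q_j$ is a multiple of $P_c$ for $0\leq j<L$. Hence (iii) holds for these $j$, and for all $j$ by~\eqref{periodic}.

\emph{Step 2: the drift exceeds the decay.}
Take $\rho=1$ and $\varphi_j=(\pi-\vartheta)\cosh(1)/L$, with a small $\vartheta>0$, and let $L\to\infty$. Since $\tau_j=O(1/L)$, relation~\eqref{radii} gives $\rho_j\to1$ uniformly. By the law of sines, each move subtends the angle $(1+o(1))(\pi-\vartheta)/L$ at $P_c$. In the limit, the triangle $P_0P_cP_L$ has two sides of length one, with the angle $\pi-\vartheta$ between them. Its third side $\ell$ and its angle $\chi$ at $P_0$ satisfy
$$\sinh(\ell/2)=\sinh(1)\cos(\vartheta/2), \qquad \sin\chi=\sinh(1)\sin\vartheta/\sinh\ell.$$
Therefore $0<\sigma<1$ and $\log(1/\sigma)=O(\vartheta^2)$, while $\chi$ has the exact order $\vartheta$.

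The isometry $G$ is the half-turn about the midpoint of $P_{-L}P_0$, followed by the reflection in the bisector of the angle $\chi$. Its translation length is twice the distance from that midpoint to the bisector, so
$$\sinh\big(\tfrac12\log\mu\big)=\sinh(\ell/2)\sin(\chi/2).$$
Hence $\log\mu$ has the exact order $\vartheta$. We fix $\vartheta$ so small that $\log\mu>(q+1)\log(1/\sigma)$ in the limit. Then, for every large $L$, the inequalities (i) and $0<\sigma<1$ hold on a nonempty open subset of $\mathcal{D}$. We now fix such an $L\geq3$.

\emph{Step 3: generic conditions.}
Fix $j$ and regard $\xi_i,\eta_i$, $j-p\leq i<j$, as the unknowns. For $j\leq l<j+p$, relation~\eqref{periodic} gives
\begin{equation}\label{Kl}
K_l=\sum_{i=l-p+1}^{j-1}(\xi_iN_i+\eta_iP_i)-\sigma^2\sum_{i=j}^{l-1}(\xi_{i-p}N_i+\eta_{i-p}P_i)+(\sigma^2+d_l^2)\xi_{l-p}N_l.
\end{equation}
This expression is analytic on all of $\mathcal{D}$, including the points where $\sigma=0$. Consider the linear system
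\begin{equation}\label{system}
\det(P_l,P_{l+1},K_l)=0, \quad j\leq l<j+p,
\end{equation}
where symmetric matrices are viewed as vectors in $\R^3$. We claim that the following conditions hold on a dense subset of $\mathcal{D}$.
\begin{itemize}
\item[(G1)] Consecutive segments of the path are not perpendicular.
\item[(G2)] The differentials of $f(P_{L-2},\cdot)$ and $f(\cdot,P_L)$ at $P_{L-1}$ are linearly independent.
\item[(G3)] For each $j$, the system~\eqref{system} determines the $\xi$'s uniquely from the $\eta$'s. If $\eta_{j-p+1}=1$ and the other $p-1$ of the $\eta$'s vanish, then $K_j\notin\R P_j$.
\end{itemize}
By periodicity and Cramer's rule, these conditions say that finitely many analytic functions do not vanish. Since $\mathcal{D}$ is connected, it is enough to verify each condition at one point.

Let $\rho\to0$ and magnify the metric by $1/\rho$. The construction tends to a Euclidean one in $\C$, with the center $0$ and the points
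$$z_0=1, \qquad z_{j+1}=z_je^{\imath\varphi_j}\cos\varphi_j, \quad 0\leq j<L.$$
The function $f/\rho^2$ tends, with its derivatives, to $\frac12(|z'|^2-|z|^2+|z-z'|^2)$. The two gradients in (G2) become $2z_{L-1}-z_{L-2}=z_{L-2}e^{2\imath\varphi_{L-2}}$ and $-z_L$. They are independent over $\R$ if $\varphi_{L-2}\neq\varphi_{L-1}$. So (G2) holds at some point of $\mathcal{D}$.

We verify (G1) and (G3) at a point with $\sigma=0$. There, by~\eqref{Kl}, the system~\eqref{system} is triangular in the $\xi$'s, with the diagonal coefficients $d_l^2\det(P_l,P_{l+1},N_l)$. Suppose that they are nonzero. The unknown $\eta_{j-p+1}$ occurs only in $K_j$. So, for the $\eta$'s in (G3), we get $\xi_i=0$ for $j-p<i<j$, and
$$K_j=P_{j-p+1}+d_j^2\xi_{j-p}N_j.$$
Hence (G3) holds at such a point provided that, for all $l$,
\begin{equation}\label{transversal}
N_l\neq0, \qquad P_{l+1}\notin\spn(P_l,N_l), \qquad P_{l+1-p}\notin\spn(P_l,N_l).
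\end{equation}
By~\eqref{periodic}, it suffices to check this for $0\leq l<L$.

Let all $\varphi_j$ be equal to $\varphi$. We have $|z_L-1|<1$ for small $\varphi$, and $|z_L-1|>1$ for $\varphi=\pi/(2L)$. Thus, for every small $\rho$, some $\varphi$ in a fixed compact subinterval of $(0,\pi/(2L)]$ gives $\ell=\rho$, that is, $\sigma=0$ and $P_{-L}=P_c$. Take a sequence $\rho\to0$ along which these values of $\varphi$ converge.

In the limit, $G$ is an orientation-reversing isometry of $\C$ with $0\mapsto1\mapsto z_L$. So $\Gamma$ is the translation by $z_L$, and by~\eqref{defN} every $N_l$ has the direction of $z_L$. The angle from $z_L$ to $z_{l+1}-z_l$ is
$$\pi/2-(L-l-1)\varphi\in(0,\pi/2], \quad 0\leq l<L.$$
Therefore neither $z_{l+1}$ nor $z_{l+1}-z_L$ lies on the line $z_l+\R z_L$. This gives~\eqref{transversal} for small $\rho$ in our sequence.

At $z_1,\ldots,z_{L-1}$ the path turns by $\varphi<\pi/2$. At $z_L$ the incoming segment is perpendicular to $z_L$. The outgoing one is the image of $z_0z_1$ under $G$, which preserves the direction $z_L$, so it is not parallel to $z_L$. This gives (G1), and the claim is proved.

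\emph{Step 4: positive weights.}
By Steps 2 and 3, we can choose parameters for which (i), $0<\sigma<1$, and (G1)--(G3) all hold. Keep $G$, $\sigma$, $P_0$, and $w_0=1$ fixed, and put $w_1=\cdots=w_{L-1}=w$. With~\eqref{periodic} in force, regard (iii) for $0\leq j<L$ as $L$ equations in the points $P_1,\ldots,P_{L-1}$.

For $w=0$ they are, up to a constant factor, the equations $f(P_j,P_{j+1})=0$. Their differential is surjective. Indeed, the zero of~\eqref{simplezero} at $\tau_j$ is simple, so the first $L-2$ linearized equations can be solved one after another by varying $P_1,\ldots,P_{L-2}$. By (G2), the last two are then solved by varying $P_{L-1}$. The implicit function theorem gives a nearby solution for small $w>0$. The open conditions (ii) and (G3) remain valid.

For this path, consider the linear space of all sequences $(\xi_j,\eta_j)$ that satisfy~\eqref{periodic} and~\eqref{system}. It does not depend on $j$, because $K_{l+p}=-\sigma^2\Gamma K_l\Gamma^T$. By (G3), each of the conditions $\eta_j=0$ and $K_j\in\R P_j$, $0\leq j<p$, defines a proper subspace. Any sequence outside these $2p$ subspaces has $\eta_j\neq0$ and satisfies (iv).
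\end{proof}

\subsection{From the path to the orbit}

\begin{Proposition}\label{prop:orbit}
Take the data from Proposition~\ref{prop:path}, $m=2L+1$, and any cyclic strategy. There are $\Lambda$ as in this section and $Z_*\in\calZ$ such that the first $4M$ model steps, started at $Z_*$, are regular and have the following properties.
\begin{itemize}
\item[(i)] They map $Z_*$ to $\sigma^4Z_*$.
\item[(ii)] The product of their matrices $US$ is real and has the eigenvalues $\mu^{\pm4}$.
\item[(iii)] Before each step, the real and the imaginary part of every $x_i$ are linearly independent.
\end{itemize}
\end{Proposition}

\begin{proof}
Set
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}, \qquad Y=\begin{bmatrix}0&1\\1&0\end{bmatrix}, \qquad \Sigma=YJ=\begin{bmatrix}-1&0\\0&1\end{bmatrix}.$$

\emph{Step 1: frames.}
A \emph{frame} at $P\in\calH$ is a real matrix $\Omega$ with $\det\Omega=1$ and $\Omega\Omega^T=P$. Its \emph{line} is the geodesic $\{\Omega e^{2\psi Y}\Omega^T:\psi\in\R\}$. Multiplying $\Omega$ from the right by a rotation through the angle $\theta$ turns the line by $2\theta$. So two frames at $P$ with the same line differ by a power of $J$.

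By Proposition~\ref{prop:path}(ii), there are frames $\Omega_j$ at $P_j$, with lines through $P_{j-1}$, such that
\begin{equation}\label{frames}
\Omega_{j+1}=\Omega_jU_je^{\psi_jY}, \quad j\in\mathbb{Z},
\end{equation}
where $\psi_j\neq0$ and $U_j$ is a rotation by an angle in $(-\pi/4,\pi/4)$. One of these frames determines all the others. For every integer $e$, the frames $G\Omega_j\Sigma J^e$ at the points $P_{j+L}$ obey a recursion of the same form. Hence $\Omega_{j+L}=G\Omega_j\Sigma J^e$ for a fixed $e$. Since $(\Sigma J^e)^2=I$, we get $\Omega_{j+p}=\Gamma\Omega_j$. We write $W_{ij}=\Omega_i^{-1}\Omega_j$.

\emph{Step 2: eigenvalues and vectors.}
The matrices $\widehat N_j=\Omega_j^{-1}N_j\Omega_j^{-T}$ are $p$-periodic, symmetric, and traceless. Thus $\widehat N_j^2=d_j^2I$ and $\widehat N_jJ=-J\widehat N_j$. By~\eqref{defN},
\begin{equation}\label{hatN}
\widehat N_j=\widehat N_{j-p}=\tfrac12\big(W_{j-p,j}^T-W_{j-p,j}^{-1}\big).
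\end{equation}
Set $\kappa_j=\sigma/d_j$. Every traceless Hermitian $2\times2$ matrix is the traceless part of some $uu^*$. So, for $0\leq j<p$, we can choose $u_j\in\C^2$ with
\begin{equation}\label{defu}
u_ju_j^*=\tfrac12\|u_j\|^2I+\xi_j\widehat N_jJ+\imath\,\frac{\eta_j}{\kappa_j}\,J.
\end{equation}
Extend this sequence in both directions by $u_{j+p}=-\imath\kappa_j\widehat N_ju_j$. The map $X\mapsto\kappa_j^2\widehat N_jX\widehat N_j$ multiplies $I$ by $\sigma^2$, and $\widehat N_jJ$ and $J$ by $-\sigma^2$. Therefore~\eqref{defu} holds for all $j$. Also, $u_{j+2p}=-\sigma^2u_j$. Since $\eta_j\neq0$, the real and the imaginary part of $u_j$ are linearly independent.

Choose $2p$ distinct positive numbers $\alpha_j^\pm$, $0\leq j<p$, with
\begin{equation}\label{defalpha}
(1+\kappa_j^2)(\alpha_j^++\alpha_j^-)\|u_j\|^2=w_j,
\end{equation}
and extend them $p$-periodically. Then~\eqref{defalpha} holds for all $j$. Set
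$$\lambda_j^\pm=\alpha_j^\pm(1\mp\imath\kappa_j), \qquad u_j^+=u_j/\sqrt{\alpha_j^+}, \qquad u_j^-=\bar u_j/\sqrt{\alpha_j^-}.$$
Number the special steps by $j=0,1,2,\ldots$. We define $\Lambda$ by placing $\lambda_j^+$ and $\lambda_j^-$ in the block that is paired with the last one in the special step $j$.

Let $Z_j\in\calZ$ be the matrix in which the vectors belonging to $\lambda_i^\pm$ are
\begin{equation}\label{state}
x=W_{ij}^{-1}u_i^\pm, \qquad y=W_{ij}^Tu_i^\pm, \qquad j-p\leq i<j,
\end{equation}
and all other entries are zero. The steps that are not special leave $Z_j$ unchanged. We show that the special step $j$ is regular at $Z_j$ and maps it to $Z_{j+1}$, with $U=U_j$ and $S=e^{\psi_jY}$.

\emph{Step 3: the rotation.}
Stage 1 changes only the vectors with $i=j-p$. For them, \eqref{hatN} gives $h\coloneqq(x-y)/2=-\widehat N_ju_{j-p}^\pm$, so $\pm\imath\kappa_jh=u_j^\pm$. By~\eqref{linrot}, they become
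$$x=(1\pm\imath\kappa_j)h, \qquad y=-(1\mp\imath\kappa_j)h.$$
We now compute $\sum\lambda xy^*$, writing $\equiv$ for equality up to a multiple of $I$. The Hermitian part of the sum of these two terms is
$$-2(1+\kappa_j^{-2})\re(u_ju_j^*)\equiv-2(1+\kappa_j^{-2})\xi_j\widehat N_jJ,$$
where $\re$ is taken entrywise. For $j-p<i<j$, the two terms with $\lambda_i^\pm$ add up to
\begin{align*}
2W_{ij}^{-1}\re\big((1-\imath\kappa_i)u_iu_i^*\big)W_{ij}
&\equiv2W_{ij}^{-1}(\xi_i\widehat N_i+\eta_iI)JW_{ij}\\
&=2\Omega_j^{-1}(\xi_iN_i+\eta_iP_i)\Omega_j^{-T}J.
\end{align*}
Here we used $JW=W^{-T}J$, which holds if $\det W=1$. So, up to a multiple of $I$, the Hermitian matrix in stage~2 is the symmetric part of $2\Omega_j^{-1}K_j\Omega_j^{-T}J$.

By~\eqref{frames} and Proposition~\ref{prop:path}(iv),
$$(\Omega_jU_j)^{-1}K_j(\Omega_jU_j)^{-T}=\beta I+\beta'Y, \quad \beta'\neq0.$$
The symmetric part of $(\beta I+\beta'Y)J$ is $\beta'\Sigma$, and $U_j$ commutes with $J$. Thus $U_j$ diagonalizes the matrix in stage~2, whose eigenvalues are distinct. Since the angle of $U_j$ lies in $(-\pi/4,\pi/4)$, that matrix has distinct diagonal entries and $U=U_j$.

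\emph{Step 4: the shear.}
After stage 3, the vectors belonging to $\lambda_i^\pm$ are
$$x=W_i^{-1}u_i^\pm, \qquad y=W_i^Tu_i^\pm, \qquad W_i\coloneqq W_{ij}U_j, \quad j-p<i\leq j.$$
For $H_i=W_i^TW_i$ we have $\det H_i=1$, $y=H_ix$, and $\|u_i^\pm\|^2=x^*H_ix$. A computation in an eigenbasis of $H_i$ gives
$$\|x\|^2+\|y\|^2=\|u_i^\pm\|^2\tr H_i, \qquad yy^*-xx^*\equiv\|u_i^\pm\|^2H_i.$$
Set $H=\sum_{i=j-p+1}^jw_iH_i$. By~\eqref{defalpha}, the denominator in~\eqref{modelzeta} is $\tr H>0$, and $\zeta=-H_{12}/\tr H$. On the other hand,
\begin{align*}
2[Q_j,P_j]&=\tr H, \qquad [P_j,P_{j+1}]=\cosh2\psi_j,\\
2[Q_j,P_{j+1}]&=\tr\big(He^{2\psi_jY}\big)=\cosh(2\psi_j)\tr H+2\sinh(2\psi_j)H_{12}.
\end{align*}
Since $\psi_j\neq0$, Proposition~\ref{prop:path}(iii) reduces to $H_{12}=-\tanh(\psi_j)\tr H$. Thus $\zeta=\tanh\psi_j$ and $S=e^{\psi_jY}$. By~\eqref{frames}, the result of the step is $Z_{j+1}$.

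Take $Z_*=Z_0$. Assertion (i) follows from $u_{i+4p}=\sigma^4u_i$ and $W_{i+p,j+p}=W_{ij}$. The product in (ii) is $\Omega_0^{-1}\Gamma^4\Omega_0$. Assertion (iii) follows from~\eqref{state}.
\end{proof}

\section{Convergence of the computed eigenvectors}\label{sec:convergence}

We begin with two cases in which the computed eigenvectors are correct. The proof is a standard local argument, in the spirit of~\cite{Ru68}. We include it for the comparison with the main theorem.

\begin{Proposition}\label{prop:positive}
Let $\Lambda$ satisfy~\eqref{separation} and let the strategy be cyclic. Suppose that either
\begin{itemize}
\item[(i)] all eigenvalues are simple and $\pi$ is arbitrary, or
\item[(ii)] one eigenvalue is double, the others are simple, and $\pi=(1,\ldots,1)$.
\end{itemize}
If $A$ is similar to $\Lambda$ and close enough to it, then $A^{(k)}\to\Lambda$. For each $i$, the angle between $t_i^{(k)}$ and the eigenspace of $A$ for $\lambda_i$ tends to zero.
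\end{Proposition}

\begin{proof}
Consider three cycles that start with $\|Z\|=\delta$. By Lemma~\ref{lm:first}, a step with only separated positions replaces $(z_{rs},\bar z_{sr})$ by $(\imath\kappa h_{rs},-\imath\kappa h_{rs})$ at each of them, up to $O(\delta^2)$. Thus, in the case (i), all $h_{rs}$ are $O(\delta^2)$ after one cycle, and $Z=O(\delta^2)$ after two.

In the case (ii), each cycle has one exceptional step, at the position of the double eigenvalue. It is of type (b). Since $|\zeta|\leq1/2$, its transformation and the inverse have norms at most $\sqrt3$. So $Z=O(\delta)$ throughout the three cycles.

All separated positions are visited between the first two exceptional steps. Hence $h_{rs}=O(\delta^2)$ just before the second one. From~\eqref{chart} we obtain
$$\|A(Z)\|_F^2-\|\Lambda\|_F^2=4\sum_{r<s}|\lambda_r-\lambda_s|^2|h_{rs}|^2+O(\delta^3).$$
The norm does not increase, so $h_{rs}=O(\delta^{3/2})$ just after that step. The next visit to all separated positions gives $Z=O(\delta^{3/2})$.

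In both cases three cycles reduce $\delta$ to $O(\delta^{3/2})$. So $\|Z^{(k)}\|$ tends to zero faster than any geometric sequence, while $D^{(k)}$ and its inverse grow at most geometrically. By~\eqref{factorT}, the relative distance from $t_i^{(k)}$ to the eigenvector $(I+Z^{(0)})D^{(k)}e_i$ tends to zero.
\end{proof}

To pass from the model to the method, we use a version of the classical Lyapunov--Perron argument. It needs no information on the stability of the model orbit.

\begin{Lemma}\label{lm:shadow}
Let $F$ be a smooth map, defined on a ball centered at $z_*$ in a finite-dimensional real space, with $F(z_*)=z_*$. Let $0<\theta<1$. There are $\gamma\in(\theta,1)$ and $C>0$ such that the following holds for all small $\varepsilon>0$. If the maps $E_\nu$ are continuous on the ball and $\|E_\nu\|\leq\varepsilon\theta^\nu$ there, then some sequence satisfies
$$z_{\nu+1}=F(z_\nu)+E_\nu(z_\nu), \qquad \|z_\nu-z_*\|\leq C\varepsilon\gamma^\nu, \quad \nu\geq0.$$
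\end{Lemma}

\begin{proof}
We may assume that $z_*=0$. Let $\calL=F'(0)$, and choose $\gamma\in(\theta,1)$ different from the moduli of its eigenvalues. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors for the eigenvalues of modulus smaller and greater than $\gamma$. The sequences with $\|z_\nu\|\leq R\gamma^\nu$ form a convex compact subset of $\ell^\infty$. On this set define
$$(\Phi z)_\nu=\sum_{i<\nu}\calL^{\nu-1-i}\Pi_-r_i-\sum_{i\geq\nu}\calL^{\nu-1-i}\Pi_+r_i, \qquad r_i=F(z_i)-\calL z_i+E_i(z_i),$$
where the negative powers are taken on the range of $\Pi_+$.

We have $\|r_i\|\leq(C_1R^2+\varepsilon)\gamma^i$. Summing the geometric series gives $\|(\Phi z)_\nu\|\leq C_2(C_1R^2+\varepsilon)\gamma^\nu$, where $C_1,C_2$ depend only on $F$ and $\gamma$. For $R=2C_2\varepsilon$ and small $\varepsilon$, the map $\Phi$ sends the set into itself. It is continuous, because the series converge uniformly. By Schauder's theorem it has a fixed point, and this fixed point satisfies $z_{\nu+1}=\calL z_\nu+r_\nu$.
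\end{proof}

We can now state and prove the main result. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all large $k$.

\begin{Theorem}\label{tm:main}
For every $q>0$ there is $m_0$ with the following property. Let $m\geq m_0$ be odd and $n=2m$. Consider the block Eberlein method with \textup{(C1)} and \textup{(C2)}, the partition $\pi=(2,\ldots,2)$, and any cyclic pivot strategy. Then there are $\sigma\in(0,1)$ and
$$\Lambda=\diag(\lambda_1,\ldots,\lambda_{n-2},0,0),$$
with $\re\lambda_i$ positive and distinct, such that every neighborhood of $I$ contains a matrix $V$ for which the method applied to $A=V\Lambda V^{-1}$ behaves as follows.
\begin{itemize}
\item[(i)] Every pivot submatrix of $B^{(k)}$ has simple eigenvalues, and the matrices $R_k$ are uniquely determined and UBC. The iterates converge to $\Lambda$, and $0<\off(A^{(k)})\asymp\sigma^{k/M}$.
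\item[(ii)] There is $v\neq0$ with $Av=0$ such that, for every $i\leq n-2$, the angle between the lines $\C t_i^{(k)}$ and $\C v$ tends to zero. In particular,
$$\lim_{k\to\infty}\frac{\|At_i^{(k)}-a_{ii}^{(k)}t_i^{(k)}\|}{\|t_i^{(k)}\|}=|\lambda_i|.$$
\item[(iii)] For every $i\leq n-2$ and all large $k$,
$$\|At_i^{(k)}-a_{ii}^{(k)}t_i^{(k)}\|\geq\off\big(A^{(k)}\big)^{-q}.$$
\end{itemize}
\end{Theorem}

\begin{proof}
Take $\sigma$, $\mu$, $\Lambda$, and $Z_*$ from Propositions~\ref{prop:path} and~\ref{prop:orbit}, with $L=(m-1)/2$. Let $F$ be $\sigma^{-4}$ times the composition of $4M$ model steps. It is smooth near its fixed point $Z_*$. Set $\varepsilon_\nu=\varepsilon\sigma^{4\nu}$. By Lemma~\ref{lm:model}, for $z$ in a fixed ball around $Z_*$, four cycles of the method map $A(\varepsilon_\nu z)$ to
$$A\big(\varepsilon_{\nu+1}(F(z)+E_\nu(z))\big),$$
where $E_\nu$ is continuous and $E_\nu=O(\varepsilon_\nu)$. For every small $\varepsilon$, Lemma~\ref{lm:shadow} gives an orbit $z_\nu=Z_*+O(\varepsilon\gamma^\nu)$, with $\sigma^4<\gamma<1$. We take $V=I+\varepsilon z_0$.

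(i) Write $k=4M\nu+k'$, $0\leq k'<4M$, and let $Z_{*,k'}\neq0$ be the state of the model after $k'$ steps. By Lemma~\ref{lm:model},
\begin{equation}\label{Zk}
Z^{(k)}=\varepsilon\sigma^{4\nu}\big(Z_{*,k'}+O(\varepsilon\gamma^\nu)\big).
\end{equation}
The assertions now follow from~\eqref{chart} and the second part of Lemma~\ref{lm:model}.

(ii) The first $n-2$ diagonal entries of $D^{(k)}$ stay bounded, because $\sum\varepsilon_\nu<\infty$. Let $\widehat D^{(k)}$ be the trailing $2\times2$ block of $D^{(k)}$, and set $X_\nu=\mu^{-4\nu}\widehat D^{(4M\nu)}$. By Lemma~\ref{lm:model} and Proposition~\ref{prop:orbit}(ii),
$$X_{\nu+1}=X_\nu(\Theta+\Delta_\nu), \qquad X_0=I, \qquad \Delta_\nu=O(\varepsilon\gamma^\nu),$$
where $\Theta$ is real, with the eigenvalues $1$ and $\mu^{-8}<1$. The powers of $\Theta$ converge to a real projector $\Pi$ of rank one. We have
$$X_\nu=\Theta^\nu+\sum_{l<\nu}X_l\Delta_l\Theta^{\nu-1-l}.$$
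Since $\sum\|\Delta_l\|=O(\varepsilon)$, the sequence $X_\nu$ is bounded and converges to $(I+O(\varepsilon))\Pi$. For small $\varepsilon$ this limit has the form $\hat vb^T$, with $0\neq\hat v\in\C^2$ and $0\neq b\in\R^2$. All matrices $US$ on the model orbit are real and nonsingular. Hence, for each fixed $k'$,
\begin{equation}\label{Dk}
\widehat D^{(k)}=\mu^{4\nu}\big(\hat vb_{k'}^T+o(1)\big), \quad \nu\to\infty,
\end{equation}
with $0\neq b_{k'}\in\R^2$.

Let $i\leq n-2$. By~\eqref{factorT},
$$V^{-1}t_i^{(k)}=D^{(k)}\big(e_i-Z^{(k)}e_i+O(\|Z^{(k)}\|^2)\big).$$
The first $n-2$ entries of this vector are bounded. By~\eqref{Zk} and~\eqref{Dk}, the last two are
$$-\varepsilon(\mu\sigma)^{4\nu}\big((b_{k'}^Tx_i)\hat v+o(1)\big),$$
where $x_i$ is taken from $Z_{*,k'}$. Since $b_{k'}$ is real, Proposition~\ref{prop:orbit}(iii) gives $b_{k'}^Tx_i\neq0$. Moreover, $\mu\sigma>\sigma^{-q}>1$. Therefore $\|t_i^{(k)}\|\asymp(\mu\sigma)^{k/M}$, and the direction of $t_i^{(k)}$ tends to that of
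$$v=V\begin{bmatrix}0\\ \hat v\end{bmatrix}.$$
We have $Av=0$ and $a_{ii}^{(k)}\to\lambda_i$, which gives the limit in (ii).

(iii) By the proof of (ii), the residual has the exact order $(\mu\sigma)^{k/M}$. By (i), the right-hand side has the exact order $\sigma^{-qk/M}$. It remains to recall that $\mu\sigma>\sigma^{-q}$.
\end{proof}

Since $V$ is close to $I$, the vector $v$ is almost orthogonal to each of the true eigenvectors $Ve_i$, $i\leq n-2$. The largest relative residual tends to $\|\Lambda\|$, which is close to $\|A\|$. In contrast, if $V$ is close enough to $I$, Proposition~\ref{prop:positive}(ii) applies to the element-wise method on the same matrix, under every cyclic strategy.

If the method is stopped at a given tolerance, the failure occurs on an open set of matrices.

\begin{Corollary}\label{cor:open}
Let the method and $A$ be as in Theorem~\ref{tm:main}. For every sufficiently small $\mathrm{tol}>0$ there is a neighborhood of $A$ in $\C^{n\times n}$ with the following property. For each $A'$ in it, the iterates started at $A'$ reach $\off(A^{(k)})\leq\mathrm{tol}$, and at the first such $k$,
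\begin{equation}\label{badresidual}
\|A't_i^{(k)}-a_{ii}^{(k)}t_i^{(k)}\|>\tfrac12|\lambda_i|\,\|t_i^{(k)}\|, \quad 1\leq i\leq n-2.
\end{equation}
\end{Corollary}

\begin{proof}
For $A'=A$, the inequality~\eqref{badresidual} holds for all $k\geq k_0$, for some $k_0$. Let $\mathrm{tol}<\min_{k\leq k_0}\off(A^{(k)})$, and choose $k_1$ with $\off(A^{(k_1)})<\mathrm{tol}$. By Lemma~\ref{lm:model}, the first $k_1$ steps depend continuously on the starting matrix at $A$. So, for $A'$ near $A$, the method stops between $k_0$ and $k_1$, and~\eqref{badresidual} holds throughout this range.
\end{proof}

We note two further consequences.
\begin{itemize}
\item The neighborhood in Corollary~\ref{cor:open} contains matrices $V\Lambda'V^{-1}$, with $\Lambda'$ diagonal, whose eigenvalues all have different real parts. So, even for such matrices, the relative residuals admit no bound that tends to zero with the final off-norm and otherwise depends only on $n$ and on upper bounds for the norm and the eigenvector condition number.
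\item The example extends to partitions with the same number of blocks and all $n_j\geq2$. Enlarge each block at its beginning by decoupled diagonal entries with new, distinct real parts. The rotations (C1) fix the new coordinates, and the shears that involve them have $c=0$. The original columns then behave as in Theorem~\ref{tm:main}.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

Convergence of the block Eberlein iterates to a diagonal matrix does not imply that the accumulated transformation contains approximate eigenvectors. The implication fails for almost diagonal, diagonalizable matrices with one double eigenvalue, on which the element-wise method succeeds. The examples exist for every cyclic strategy, including all generalized serial ones. So the convergence theorem of~\cite{BePe25} cannot be extended to the eigenvectors without further hypotheses, and the residuals should be checked separately from the off-norm.

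Our examples are built for the choices (C1) and (C2) and need many blocks. We have not computed $m_0$. We also do not claim that the behavior in Theorem~\ref{tm:main} is typical among the matrices with a double eigenvalue, or that it persists after the random scalar preconditioning proposed in~\cite{BePe25}. These questions remain open.

\end{document}
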